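\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\resultlead}[1]{\par\smallskip\noindent\emph{#1.}\enspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\di}[1]{\langle #1\rangle}

\title{\bfseries Blind inversion of coupled image transformations:\\
exact recovery of noisy quantized images\\ outside finitely many angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

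\begin{document}
\maketitle

\begin{abstract}
Can a joint rotation and translation be undone, from the resampled image
alone, before it reaches a classifier? We consider $N\times N$ images
of fixed bit depth $b$ with noisy last bits, one bilinear resampling
with border padding, and unrounded outputs. We construct a decoder that
is given neither the motion nor the classifier and uses polynomially
many real-arithmetic operations. With probability $1-O(e^{-cN})$ it
recovers the visible interior of the image exactly, up to a whole-pixel
shift. This holds simultaneously for all translations of up to $N/4$
pixels and all angles in $(-\pi/4,\pi/4)$ outside a finite set. That set
depends only on $b$ and contains no angle with
$|\theta|\le1/(100b)$. Consequently, any classifier that reads this
interior can be modified so that its decisions under these joint
motions are exactly its original decisions under whole-pixel shifts.
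For translations below half a pixel, its robust accuracy equals the
original clean accuracy, up to the failure probability. For affine
motions displacing each pixel by at most $0.18$ per coordinate, a
second decoder recovers the whole image from outputs known to within
$2^{-b-10}$ gray levels, and the order $2^{-b}$ is optimal. The
large-motion result is asymptotic in $N$, and neither decoder protects
against outputs rounded back to $b$ bits.
\end{abstract}

\section{Introduction}

A digital image is rotated and translated by sampling its interpolant on
a displaced grid. Such transformations change the decisions of trained
networks \cite{engstrom2019}, and their joint effect is harder to
control than their individual effects. Bounja and Sakat
\cite{bounja2026} recently showed that bilinear resampling can couple
rotation and translation already at first order, so that individual
responses do not assemble into the joint one. Their corrected model
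gives decision guarantees conditional on a bound for the network
remainder. They leave certification at finite scale aside.

We approach this problem without estimating the network. The clean
image $x$ has integer values, whereas the transformed image $T_ux$ is
real-valued in their model. We show that this difference usually
determines both the motion $u=(\theta,t)$, up to whole pixels, and the
image. There is a decoder $\D$ such that, away from the edges of the
field of view,
\begin{equation}
\D(T_{(\theta,t)}x)=T_{(0,k)}x,
\qquad k\in\Z^2,\quad \|k-t\|_\infty<1.
\label{eq:intro}
\end{equation}
If the last bits of $x$ are noisy, then with probability exponentially
close to one in the side length $N$, \eqref{eq:intro} holds for all
$\|t\|_\infty\le N/4$ and all $|\theta|<\pi/4$ outside a fixed finite
set. For any classifier $f$ reading the recovered window, the joint
responses of $f\circ\D$ are therefore the responses of $f$ to a single
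kind of transformation, the whole-pixel shift. No regularity of $f$ is
needed.

For almost every \emph{known} motion, the four interpolation weights are
rationally independent, and one output value reveals four pixels. An
adversary, however, can choose the remaining motions, and does not
disclose the choice. We show that, apart from pure translations,
information can be lost only at finitely many angles, whatever the
translation, and at none with $0<|\theta|\le1/(100b)$ for $b$-bit
images. We then show that a wrong motion is exposed by flipping a single
bit in any window of bounded size. Pure translations are resolved using
the padding.

We also examine the role of exact arithmetic. For small affine motions,
recovery tolerates output errors of order $2^{-b}$ gray levels and no
larger order. The constants for large motions are very large, and we do
not propose $\D$ as a practical defense.

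\section{Relation to prior work}

\emph{Geometric certification.}
Finite-scale guarantees have been obtained by relaxation and Lipschitz
optimization \cite{balunovic2019,batten2024,cohen2026,durand2026} and by
randomized smoothing \cite{fischer2020,li2021}. These methods are
practical, but succeed only when the network is sufficiently stable.
The closest is that of Fischer, Baader and Vechev \cite{fischer2020},
who enclose all possible preimages of a transformed image in pixelwise
intervals and also account for rounding. The idea of inverting the
sampler for certification is theirs. We show that, for quantized inputs
and unrounded outputs, the preimage can be found exactly, which removes
the condition on the network.

\emph{Resampling forensics.}
Interpolation leaves traces from which its parameters can be estimated
\cite{popescu2005}. V\'azquez-Pad\'in, Comesa\~na and
P\'erez-Gonz\'alez \cite{vazquez2013} estimate a resampling factor by
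testing candidates for consistency with a quantized signal. Our decoders
follow the same principle. The contribution is a proof that consistency
identifies a two-dimensional motion uniformly over an adversary's
choices.

\emph{Reversibility on the grid.}
Nearest-neighbor rotations are bijective only at special Pythagorean
angles \cite{nouvel2004}, and their generic compositions lose
information \cite{guiheneuf2015}. Rotation can be made reversible for a
known angle by changing the sampler \cite{condat2008}. Cakiroglu et
al.\ \cite{cakiroglu2026} study bounded integer null vectors of
downscaling. We study the corresponding null vectors for bilinear rigid
motions, which in general are neither separable nor periodic.

\section{Blind recovery}

Fix $b\ge1$, and set $L=2^b-1$ and $\theta_0=1/(100b)$. Let
$\Omega=\{0,\dots,N-1\}^2$, with center $o$. An \emph{image} is an
element of $\{0,\dots,L\}^\Omega$. An \emph{array} is a function on
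$\Z^2$, and images are extended to arrays by border padding. The
bilinear interpolant of an array $z$ is
\[
B_z(P)=\sum_{q\in\Z^2}\kappa(P-q)z_q,\qquad
\kappa(X,Y)=(1-|X|)_+(1-|Y|)_+ .
\]
With $R_\theta$ the rotation matrix, a \emph{motion} $u=(\theta,t)$ acts
by
\[
u(p)=o+R_\theta(p-o)+t,\qquad (T_ux)_p=B_x(u(p))\quad(p\in\Omega).
\]
We abbreviate $T_{(0,t)}$ to $T_t$.

A random image is \emph{$\eta$-noisy}, for $0<\eta\le1/2$, if the last
bit of each pixel takes each value with probability at least $\eta$,
conditionally on all other bits of the image. The upper $b-1$ bit
planes may have any law. By the chain rule, any prescribed values of
$J$ last bits have probability at most $(1-\eta)^J$, conditionally on
the remaining bits.

\begin{theorem}[Exact blind recovery]
\label{thm:main}
For each $b$ there are a finite set
$E_b\subset\{\theta:\theta_0<|\theta|<\pi/4\}$ and an integer $w$ with
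the following property. Call $u=(\theta,t)$ \emph{admissible} if
$|\theta|<\pi/4$, $\theta\notin E_b$ and $\|t\|_\infty\le N/4$, and set
\[
W_\theta=\{q\in\Omega:\|R_{-\theta}(q-o)\|_\infty\le N/2-w\}.
\]
For every $N$ there are a decoder $\D$ and a set $\G_N$ of images such
that:
\begin{enumerate}
\item[(i)] For every $x\in\G_N$ and every admissible $u$, there is
$k\in\Z^2$ with $\|k-t\|_\infty<1$ and
\begin{equation}
\boxed{\;\D(T_ux)=T_kx\quad\text{on }W_\theta.\;}
\label{eq:main}
\end{equation}
If $\|t\|_\infty<1/2$, this holds with $k=0$.
\item[(ii)] An $\eta$-noisy image lies in $\G_N$ with probability at
least $1-Ce^{-cN}$, where $C,c>0$ depend only on $b$ and $\eta$.
\item[(iii)] For fixed $b$, evaluating $\D$ and testing membership in
$\G_N$ take $N^{O(1)}$ real arithmetic operations and comparisons.
\end{enumerate}
\end{theorem}

The window $W_\theta$ is the part of the image that rotation leaves in
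view, less a margin independent of $N$. It always contains the pixels
within distance $N/2-w$ of $o$. Some condition on $x$ is necessary: if
all its values are even, a horizontal half-pixel shift produces another
valid image.

\resultlead{Notation and tools}
The points $u(p)$, $p\in\Z^2$, are the \emph{samples} of $u$. We write
$Q(P,r)$ for the closed sup-norm ball, and $\di{\alpha}$ for the
distance from $\alpha$ to $\Z$. A point $P$ lies in the \emph{cell}
$\lfloor P\rfloor+[0,1)^2$ and has \emph{phase}
$\{P\}=P-\lfloor P\rfloor$. On that cell $B_z(P)=F(\{P\})$, where the
\emph{cell polynomial} $F\in\operatorname{span}\{1,X,Y,XY\}$ takes the
four corner values of $z$. Let $\F_H$ be the finite set of such
polynomials with integer corner values in $[-H,H]$. We identify $\R^2$
with $\C$ when convenient.

We use three standard facts \cite[Chapters 1, 13 and 14]{bpr2006}.
\begin{enumerate}
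\item[(F1)] A coordinate projection of a constructible subset of $\C^n$
to $\C$ is finite or cofinite.
\item[(F2)] Any $M$ real polynomials of bounded degree in boundedly many
variables realize $M^{O(1)}$ sign vectors. These can be listed with
$M^{O(1)}$ arithmetic operations and comparisons.
\item[(F3)] Consider an existential formula over $\R$ in boundedly many
variables, whose polynomials have bounded degree and integer
coefficients of at most $\beta$ bits. It is equivalent to a
quantifier-free formula whose polynomials have bounded degree and
integer coefficients of $O(\beta)$ bits.
\end{enumerate}

\section{Known motions}

An array $z$ is \emph{null on} $U\subset\R^2$ if it is integer-valued,
$|z|\le L$, and $B_z$ vanishes at every sample in $U$. The difference of
two images with equal samples is of this kind. A motion is
\emph{$r$-lossless} if, for every $q\in\Z^2$, every array null on
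$Q(q,r)$ has $z_q=0$. The identity is $0$-lossless. A horizontal
half-pixel shift is not $r$-lossless for any $r$, since $(-1)^{q_1}$ is
null everywhere.

\subsection{All but finitely many angles}

\begin{lemma}[Few samples on one zero curve]
\label{lem:curve}
For every $r$ there is a finite set of angles in $[-\pi/4,\pi/4]$ outside
which the following holds for every $t$. Each nonzero $F\in\F_L$
vanishes at the phases of at most two samples in any box $Q(P,r)$.
\end{lemma}

\begin{proof}
Three such samples have phases $\Phi+R_\theta\lambda_j-k_j$, $j=1,2,3$.
Here the $\lambda_j\in\Z^2$ are distinct, $k_j\in\Z^2$, and all are
bounded in terms of $r$. There are finitely many choices of
$(F,\lambda_j,k_j)$. It suffices to show, for each choice, that
\[
F(\Phi+R_\theta\lambda_j-k_j)=0\qquad(j=1,2,3)
\]
has a solution $\Phi$ for only finitely many $\theta$.

Write $R_\theta$ as a matrix $R(\omega)$ of Laurent polynomials in
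$\omega=e^{\ii\theta}$. Allow $\omega\in\C\setminus\{0\}$ and
$\Phi\in\C^2$. If infinitely many $\omega$ admit a solution, then by
(F1) there are solutions with $|\omega|\to\infty$.

Since $F$ has a zero, it is either a nonconstant real affine function or
a multiple of $(X-X_0)(Y-Y_0)-\mu$. In both cases there are at most two
nonzero real vectors $\nu$ such that, at each complex zero $Z$ of $F$,
one of the numbers $\nu\cdot Z$ is bounded by a constant depending only
on $F$. Two of our three zeros share the same $\nu$. Along a
subsequence, $\nu\cdot R(\omega)\lambda$ is therefore bounded for a fixed
$\nu$ and a fixed $\lambda=\lambda_i-\lambda_j\ne0$. Regarding $\nu$ and
$\lambda$ as nonzero complex numbers, we have
\[
\nu\cdot R(\omega)\lambda
=\tfrac12\bigl(\bar\nu\lambda\,\omega+\nu\bar\lambda\,\omega^{-1}\bigr),
\]
which is unbounded. This is a contradiction.
\end{proof}

\begin{proposition}[Finitely many lossy angles]
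\label{prop:generic}
There are $r_1$ and a finite set $E^{(1)}\ni0$, depending only on $b$,
such that every motion with $|\theta|\le\pi/4$ and
$\theta\notin E^{(1)}$ is $r_1$-lossless.
\end{proposition}

\begin{proof}
We first show that, for $0<|\theta|\le\pi/4$, every open axis-parallel
rectangle of width $2$ and height $1$ contains a sample. By reflection,
assume $\theta>0$. Differences of samples are generated by
$v_1=(\cos\theta,\sin\theta)$ and $v_2=(-\sin\theta,\cos\theta)$. Choose a
half-open horizontal strip of height $\cos\theta<1$ within the vertical
range of the rectangle. Adding multiples of $v_2$ to any sample gives a
sample in the strip. From each sample in the strip, one of the steps
$v_1$, $v_1-v_2$ stays in the strip, and so does one of their negatives.
Both steps have horizontal component in $[\cos\theta,\sqrt2]$, so the
resulting two-sided walk meets the rectangle.

Put $K=|\F_L|$ and $r_1=8K+3$. Exclude $0$ and the angles of
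Lemma~\ref{lem:curve} for $r=r_1$. Suppose $z$ is null on $Q(q,r_1)$ and
$z_q\ne0$. Let $S$ be the component of $q$ in $\{z\ne0\}$, where pixels at
sup-distance one are adjacent.

Each pixel of $S\cap Q(q,r_1-1)$ is a corner of the cell of some sample
in $Q(q,r_1)$. That cell polynomial is nonzero and vanishes at the phase
of the sample. By Lemma~\ref{lem:curve} there are at most $2K$ such
samples, and hence at most $8K$ such pixels. Connectedness gives
$S\subset Q(q,8K)$.

Take $q^+$ in the top row of $S$ and a sample
$P^+\in q^++(-1,1)\times(0,1)$. The two upper corners of its cell are
adjacent to $q^+$ and lie outside $S$, so $z$ vanishes there. The lower
corner values $z_0,z_1$ are not both zero, and the horizontal phase
$\alpha$ satisfies $(1-\alpha)z_0+\alpha z_1=0$. Thus the abscissa of
$P^+$ is rational, with denominator at most $2L$. The same holds for a
sample $P^-$ below the bottom row of $S$.

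Now $P^+-P^-=e^{\ii\theta}\lambda$ for a nonzero Gaussian integer
$\lambda$ bounded in terms of $b$, and
$\operatorname{Re}(e^{\ii\theta}\lambda)$ belongs to a finite set
depending only on $b$. This leaves finitely many angles, which we also
exclude.
\end{proof}

\subsection{Small angles}

Proposition~\ref{prop:generic} does not locate the exceptional angles.
We next show that an interval of length proportional to $1/b$ contains
no nonzero lossy angle. The one-dimensional step uses the principle,
familiar from P\'olya's work on integer-valued functions
\cite{polya1915}, that small finite differences of integers vanish.

\begin{lemma}[Drifting zeros]
\label{lem:row}
Let $0<d\le1/(300b)$. Let $z_0,\dots,z_{3b}$ be integers with
$|z_i|\le L$, and let $\zeta$ be their piecewise-linear interpolant.
If $\zeta$ vanishes at all points of a progression $X_0+(1-d)\Z$ lying in
$[0,3b]$, then every $z_i$ is zero.
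\end{lemma}

\begin{proof}
Each interval $(i,i+1)$ contains a point of the progression. Hence
$z_i=0$ if and only if $z_{i+1}=0$. Suppose none vanishes. Then the signs
alternate, and each interval contains exactly one point $i+\alpha_i$ of
the progression, with $\alpha_i=\alpha_0-id$. The integers
$a_i=|z_i|\in[1,L]$ satisfy
\begin{equation}
\alpha_i(a_{i+1}-a_i)=(1-2\alpha_i)a_i,\qquad 0\le i<3b.
\label{eq:row}
\end{equation}

If $|1-2\alpha_i|\ge1/8$ for all $i$, these numbers have a common sign.
The ratios $a_{i+1}/a_i$ are then all at least $9/7$ or all at most
$7/9$. This is impossible because $(9/7)^{3b}>2^b>L$. Since
$3bd\le0.01$, it follows that $|1-2\alpha_i|\le0.145$ and
$\alpha_i\ge0.42$ for every $i$.

Let $D_k$ be the $k$th forward difference of $a$ at $0$. Taking $k$
differences of \eqref{eq:row}, in which $\alpha_i$ is affine in $i$, gives
\begin{equation}
\alpha_kD_{k+1}=(1-2\alpha_k+kd)D_k+2kd\,D_{k-1},\qquad 0\le k<3b,
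\label{eq:diff}
\end{equation}
with the last term absent for $k=0$. Since
$(0.145+0.01+0.04)/0.42<1/2$, induction yields $|D_k|\le2^{-k}L$. The
integers $D_b$ and $D_{b+1}$ therefore vanish. Because $d\ne0$, applying
\eqref{eq:diff} for $k=b,b-1,\dots,1$ gives $a_0=D_0=0$, a contradiction.
\end{proof}

Define the affine displacement field $h(P)=P-u^{-1}(P)$. With
$s=\sin\theta$ and $d=1-\cos\theta$,
\begin{equation}
h(P+(X,Y))-h(P)=(dX-sY,\ sX+dY).
\label{eq:h}
\end{equation}
A point $P$ is a sample exactly when $P-h(P)\in\Z^2$. The next statement
allows one rectangle of unknown samples, which will be needed to
identify the motion.

\begin{proposition}[Small rotations are lossless]
\label{prop:small}
Let $0<|\theta|\le\theta_0$, with $t$ arbitrary. Let $Z$ be empty or a
closed axis-parallel rectangle on which $\di{h_1},\di{h_2}\ge1/4$. If
$q\in\Z^2\setminus Z$ and $z$ is null on $Q(q,3/|\theta|)\setminus Z$,
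then $z_q=0$. In particular, the motion is $(3/|\theta|)$-lossless.
\end{proposition}

\begin{proof}
We have $|s|\le1/(100b)$, $d\le\theta^2/2$ and $d/|s|\le0.006$. We find
regions where $z$ vanishes and propagate the zeros one row or column at
a time.

\emph{Propagation.}
Let $I$ be an interval of length $3b$ with integer endpoints. Suppose
that $m<h_2<m+1$ on $I\times[j,j+1]$, where $j,m\in\Z$, and that $B_z$
vanishes at the samples in $I\times(j,j+1)$. The function
$Y-h_2(X,Y)-(j-m)$ is negative on the lower edge of this rectangle and
positive on its upper edge. Its zero line therefore crosses the
rectangle from left to right. This line carries the samples $u(i,j-m)$,
$i\in\Z$, whose abscissae form a progression of step $1-d$. By
Lemma~\ref{lem:row}, if $z$ vanishes on one of $I\times\{j\}$ and
$I\times\{j+1\}$, it vanishes on the other. The same holds for columns,
with $h_1$ in place of $h_2$.

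We propagate along corridors of width $3b$ and length at most $1/|s|+2$.
By \eqref{eq:h}, $h_2$ varies by less than $0.04$ on a vertical corridor,
and $h_1$ varies by less than $0.04$ on a horizontal one.

\emph{Step 1: $z$ vanishes at pixels where $\di{h_1},\di{h_2}\le1/8$.}
Each pixel $q'$ within sup-distance $b$ of such a pixel has $h(q')=m+e$,
with $m\in\Z^2$ and $\|e\|_\infty\le0.14$. The sample
$u(q'-m)=q'+R_\theta e$ is within $1/6$ of $q'$ and lies outside $Z$. It
gives $q'$ weight at least $25/36$. Thus $|z_{q'}|$ is at most $11/25$
times the largest value of $|z|$ at an adjacent pixel. Iterating $b$
times bounds the initial value by $(11/25)^bL<1$.

\emph{Step 2: $z$ vanishes at pixels where $\di{h_2}\in[0.04,0.08]$.}
Let $q'$ be such a pixel and $I=[q'_1,q'_1+3b]$. Since $h_1$ changes by
$-s$ per row, some row $j$ within $1/|s|+2$ of $q'_2$ has
$\di{h_1}\le0.02$ on $I\times\{j\}$. On the vertical corridor from this
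row to $q'$, we have $0<\di{h_2}<0.12$. The corridor therefore misses
$Z$. Step~1 gives $z=0$ on $I\times\{j\}$, and propagation gives
$z_{q'}=0$.

\emph{Step 3: the given pixel $q$.}
If $\di{h_1(q)}$ and $\di{h_2(q)}$ are both below $0.04$, Step~1 applies.
Otherwise, by symmetry, assume $\di{h_1(q)}\ge0.04$, and put
$I=[q_2,q_2+3b]$. On each side of $q$, within distance $1/|s|+2$, there is
a column $i$ with $\di{h_2(i,q_2)}\in[0.05,0.07]$. Step~2 gives $z=0$ on
$\{i\}\times I$. On both horizontal corridors leading to $q$, the
function $h_1$ takes no integer value. Hence $z_q=0$ unless both
corridors meet $Z$.

In that case, by convexity, $Z$ contains a point $(q_1,Y)$ with $Y\in I$.
Then $\di{h_2(q)}\ge1/4-3bd\ge0.04$, and we may repeat the argument with
the coordinates exchanged. It gives $z_q=0$ unless $Z$ also contains a
point $(X,q_2)$. Since $Z$ is a rectangle, that would imply $q\in Z$.

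Every sample used lies within sup-distance
$2(1/|s|+2)+7b+2\le3/|\theta|$ of $q$.
\end{proof}

Lossy nonzero angles do occur, and the lossless interval must shrink
with the bit depth.

\begin{proposition}[Lossy Pythagorean angles]
\label{prop:lossy}
Let $m\ge2$, $n=4m^2+1$ and $L\ge(2n)^{n-1}$. Some motion with angle
$2\arctan(1/(2m))$ has a nonzero array that is null on $\R^2$. Thus, as
$b\to\infty$, there are such motions with
$0<\theta=O(\sqrt{(\log b)/b})$.
\end{proposition}

\begin{proof}
Let $g=2m+\ii$ and $e^{\ii\theta}=g/\bar g$. Choose $t$ so that the
samples form $\Gamma=e^{\ii\theta}\Z[\ii]+g/2$. The lattice
$\Lambda=g\Z[\ii]$ has odd index $n$ in both $\Z[\ii]$ and
$e^{\ii\theta}\Z[\ii]$, and $\Gamma=-\Gamma$. Consider arrays satisfying
\[
z(-q)=z(q),\qquad z(q+g)=-z(q),\qquad z(q+\ii g)=z(q).
\]
Negation fixes only the class of $0$ in $\Z[\ii]/\Lambda$, so these
arrays have $(n+1)/2$ free values.

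Their interpolants have the same symmetries. In particular,
$B_z(g/2)=-B_z(-g/2)=-B_z(g/2)$, so $B_z(g/2)=0$. Negation pairs the
other $n-1$ classes of $\Gamma/\Lambda$. Vanishing on $\Gamma$ therefore
imposes only $(n-1)/2$ equations.

Sample coordinates lie in $(2n)^{-1}\Z$. After multiplication by $4n^2$,
each equation has integer coefficients whose absolute values sum to at
most $4n^2$. Cramer's rule and Hadamard's inequality give a nonzero
integer solution bounded by $(4n^2)^{(n-1)/2}\le L$. The last assertion
follows by taking $m$ of order $\sqrt{b/\log b}$.
\end{proof}

\section{Unknown motions}

\subsection{Witness pixels}

Write $u\sim u'$ if $\theta=\theta'$ and $t-t'\in\Z^2$. Given a finite set
of angles $E\supset E^{(1)}$, assign a \emph{type} to motions with
$|\theta|<\pi/4$ as follows:
\[
\begin{array}{ll}
\text{type }0:\ \theta=0,\ t\in\Z^2;\qquad&
\text{type }1:\ \theta\notin E;\\[2pt]
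\text{type }2:\ \theta\in E,\ 0<|\theta|\le\theta_0;\qquad&
\text{type }3:\ \theta=0,\ t\notin\Z^2.
\end{array}
\]
The angles left without a type form
$E_b=\{\theta\in E:\theta_0<|\theta|<\pi/4\}$. Call $u'$ a \emph{rival} of
$u$ if both have a type, $u'\not\sim u$, and
$\operatorname{type}(u')\le\min\{\operatorname{type}(u),2\}$.

A pixel $q$ is a \emph{witness} for $(u,u')$ on $V\subset\Z^2$ if no
integer array $z$ with $|z|\le L$ satisfies
\begin{equation}
B_z(u'(p))=\kappa(u(p)-q)\qquad(p\in V).
\label{eq:witness}
\end{equation}
The right side is the change in the output when pixel $q$ increases by
one. A witness is thus a pixel whose effect under $u$ cannot be
reproduced under $u'$.

\begin{proposition}[Every window has a witness]
\label{prop:witness}
There are a finite set $E\supset E^{(1)}$ and a number $\rho_0$,
depending only on $b$, with the following property. If $u'$ is a rival
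of $u$, $p_0\in\Z^2$ and $\rho\ge\rho_0$, then $(u,u')$ has a witness on
$V=Q(p_0,\rho)\cap\Z^2$.
\end{proposition}

\begin{proof}
Write $\phi(p)=\{u(p)\}$ and $\phi'(p)=\{u'(p)\}$. A motion that has a
rival is not of type~0. Hence $\phi$ cannot vanish at two horizontally
adjacent indices. Suppose there is no witness, and choose a solution
$z^q$ of \eqref{eq:witness} for each $q$.

\emph{Rivals of type 0.}
The left side of \eqref{eq:witness} is an integer. If $\phi(p)\ne0$, some
weight $\kappa(u(p)-q)$ lies in $(0,1)$, a contradiction.

\emph{Rivals of type 1.}
Each coordinate of $\phi(p)$ is a sum of two interpolation weights at
$u(p)$. Adding the corresponding arrays $z^q$ gives
\[
\phi(p)=\bigl(F_p(\phi'(p)),\,G_p(\phi'(p))\bigr),\qquad F_p,G_p\in\F_{2L}.
\]
Color $p$ by $(F_p,G_p)$ and by the half-open quadrants of $[0,1)^2$
containing $\phi(p)$ and $\phi'(p)$. There are at most
$A=16|\F_{2L}|^2$ colors.

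Take a block in $V$ with $2A+2$ columns and $A(2A+2)^2+1$ rows. Each row
contains two indices of equal color with $\phi\ne0$. In two rows, the
color and the two columns agree. We obtain a monochromatic rectangle
\[
p,\quad p+\lambda_1,\quad p+\lambda_2,\quad p+\lambda_1+\lambda_2
\]
with $\phi(p)\ne0$. Here $\lambda_1$ is horizontal, $\lambda_2$ is
vertical, and both are nonzero and bounded in terms of $b$. Let $F,G$ be
the polynomials of its color.

The alternating sums of $\phi$ and $\phi'$ over the rectangle are integer
vectors, since motions are affine. The quadrant condition makes their
coordinates smaller than one in absolute value, so both sums vanish. Put
\[
\zeta_j=\phi'(p+\lambda_j)-\phi'(p)=e^{\ii\theta'}\lambda_j-k_j,
\]
where the $k_j$ are bounded Gaussian integers. The alternating sum of
$F\circ\phi'$ is zero and equals the $XY$-coefficient of $F$ times
$\operatorname{Im}(\zeta_1\zeta_2)$. The latter is a trigonometric
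polynomial of degree exactly two in $\theta'$. Put its zeros in $E$, for
all the finitely many choices of $\lambda_j,k_j$. Then $F$ is affine, and
likewise $G$.

Thus $\phi=M\phi'+m$ on the rectangle, for a bounded integer matrix $M$
and some $m\in\Z^2$. Since $\phi(p)\notin\Z^2$, we have $M\ne0$. Taking
differences shows that $(R_\theta-MR_{\theta'})\lambda_j$ is a bounded
integer vector for $j=1,2$. Consequently
\[
R_\theta=MR_{\theta'}+\Xi,
\]
where $(M,\Xi)$ belongs to a finite list depending only on $b$.

For each pair in the list, $MR_{\theta'}+\Xi$ is a rotation either for
finitely many $\theta'$ modulo $2\pi$ or for all $\theta'$. Put the
angles of the first kind in $E$. In the second case, the values
$\theta'=0,\pi$ show that $M$ and $\Xi$ are multiplications by complex
numbers. The identity $|Me^{\ii\theta'}+\Xi|\equiv1$ then gives $\Xi=0$
and $|M|=1$. Hence $M$ is a power of $\ii$. As $|\theta-\theta'|<\pi/2$,
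we get $M=1$ and $\theta=\theta'$. Finally, $\phi(p)=\phi'(p)+m$ gives
$u\sim u'$, a contradiction.

The set $E$ is now fixed. It does not depend on $\rho$.

\emph{Rivals of type 2.}
Here $|\theta|\le\theta_0$. Only finitely many $\theta'$ occur, so we may
require $\rho_0\ge10/|\theta'|$. Extend $v(p)=u(p)-p$ and
$v'(p)=u'(p)-p$ affinely to $\R^2$. The linear part $R_{\theta'}-I$ of
$v'$ is a similarity of ratio $2\sin(|\theta'|/2)$. There is therefore
$p_1\in\Z^2$, within $1/|\theta'|+1$ of $p_0$, such that both coordinates
of $v'$ are within $0.1$ of $\frac12+\Z$ throughout $Q(p_1,7)$.

We claim that $\lfloor v\rfloor$ is constant on $Q(p_2,3)$ for one of the
four points $p_2=p_1+(\pm4,\pm4)$. This is clear if $\theta=0$.
Otherwise, within $Q(p_1,7)$, the coordinate $v_1$ is an integer on at
most one line, of slope at most $0.006$ in absolute value. That line
misses both upper boxes or both lower boxes. Similarly, $v_2$ avoids the
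integers on both left boxes or both right boxes. This proves the claim.
Write $m=\lfloor v\rfloor$ and $m'=\lfloor v'\rfloor$ on $Q(p_2,3)$.

Let $a\in Q(p_2,1)\cap\Z^2$ and $q=a+m$. If $\kappa(u(p)-q)>0$, then
$|p-a|=|u(p)-u(a)|<2\sqrt2$, so $p\in Q(p_2,3)$. It follows that
$p\in a-\{0,1\}^2$. The four corresponding samples $u'(p)$ lie in the
four open cells around the pixel $a+m'$. Their bounding rectangle $Z$
contains no other pixel. The displacement field of $u'$ equals $v'(p)$
at $u'(p)$, so by \eqref{eq:h} the rectangle $Z$ satisfies the hypothesis
of Proposition~\ref{prop:small} for $u'$.

That proposition shows that $z^q$ vanishes at every pixel within
distance $10$ of $a+m'$, except at $a+m'$ itself. Hence
\[
\kappa(u(p)-a-m)=n_a\,\kappa(u'(p)-a-m')\qquad(p\in Q(p_2,3)\cap\Z^2)
\]
for an integer $n_a$. The left side is positive at $p=a$, so $n_a\ge1$.

Fix $p\in p_2-\{0,1\}^2$ and sum over $a\in p+\{0,1\}^2$. The four weights
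of each motion sum to one, and those of $u'$ are positive. Thus every
$n_a$ equals one, and $\phi(p)=\phi'(p)$. We conclude that $u-u'$ equals
the integer vector $m-m'$ on a $2\times2$ block. Hence $u\sim u'$, a
contradiction.
\end{proof}

\subsection{Pure translations}

Translations need a separate argument, because half-pixel shifts are
locally lossy. Write $t=k+\sigma$, where $k$ is obtained by rounding each
coordinate toward zero. With border padding, $T_t=T_\sigma T_k$. For
every $\sigma'\in(-1,1)^2$, the operator $T_{\sigma'}$ is a tensor product
of triangular matrices with nonzero diagonals, and is invertible. Call
$\sigma'$ a \emph{candidate} for $y$ if $T_{\sigma'}^{-1}y$ is an image.
The true $\sigma$ is a candidate for $T_tx$, with preimage $T_kx$.

\begin{lemma}[One-dimensional witnesses]
\label{lem:oned}
Let $\alpha,\alpha'\in[0,1)$ and $\lambda\in(0,1]$. Suppose integers $z_i$
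with $|z_i|\le L$ satisfy
\[
(1-\alpha')z_i+\alpha'z_{i+1}
=\lambda\alpha\,\mathbf 1_{i=-1}+\lambda(1-\alpha)\,\mathbf 1_{i=0}
\qquad(|i|\le b+1).
\]
Then either $\alpha'=\alpha$ and $\lambda=1$, or $\alpha=0$ and
$\alpha'=1/2$.
\end{lemma}

\begin{proof}
If $\alpha'=0$, then $\lambda(1-\alpha)$ is a positive integer, so
$\lambda=1$ and $\alpha=0$. If $\alpha'=1/2$ and $\alpha\ne0$, then
$2\lambda\alpha$ and $2\lambda(1-\alpha)$ are positive integers with sum at
most two. Hence $\lambda=1$ and $\alpha=1/2$.

For any other $\alpha'$, both $z_1,\dots,z_{b+1}$ and
$z_{-b-1},\dots,z_{-1}$ are geometric progressions with ratio different
from $0$ and $\pm1$. A nonzero integer progression of this length has an
end term divisible by the $b$th power of an integer at least two. Since
$2^b>L$, we get $z_1=z_{-1}=0$. The equations at $i=-1,0$ now give
$z_0=\lambda=1$ and $\alpha'=\alpha$.
\end{proof}

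Let $\|t\|_\infty\le N/4$ and $\sigma'\in(-1,1)^2$. Put $j^*=N-1$ if
$\sigma_2'\ge0$, and $j^*=0$ otherwise. Because of the padding, row $j^*$
of $T_{\sigma'}x'$ interpolates a single row of $x'$. Row $j^*$ of $T_tx$
interpolates a convex combination of at most two rows of $x$. Fix one of
them, row $j$, with weight $\lambda>0$. Call $(t,\sigma')$
\emph{row-compatible} if
\begin{equation}
\bigl(t_1-\sigma_1'\in\Z\ \text{ and }\ \lambda=1\bigr)
\quad\text{or}\quad
\bigl(t_1\in\Z\ \text{ and }\ |\sigma_1'|=\tfrac12\bigr).
\label{eq:compat}
\end{equation}
Define column-compatibility by exchanging the coordinates. Call the pair
\emph{compatible} if both conditions hold.

\begin{lemma}[Selection among compatible translations]
\label{lem:tie}
If $(t,\sigma')$ is compatible and $\sigma'$ has no more coordinates equal
to $\pm1/2$ than $\sigma$, then $\sigma'=\sigma$.
\end{lemma}

\begin{proof}
By compatibility, $|\sigma_i|=1/2$ implies $|\sigma_i'|=1/2$. The second
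alternative in \eqref{eq:compat} would add a further such coordinate. The
first alternative therefore holds for both rows and columns. In
particular, $\sigma'-\sigma\in\Z^2$.

The equality $\lambda=1$ means that $t_2$ is an integer or that
$j^*+t_2$ lies in the padding. In the first case
$\sigma_2=\sigma_2'=0$. If $t_2$ is not an integer, the second case shows
that $\sigma_2$ and $\sigma_2'$ have the same sign, so they are equal. The
column condition gives $\sigma_1=\sigma_1'$.
\end{proof}

\subsection{The decoder}

Take $E$ from Proposition~\ref{prop:witness}. Type~2 involves finitely
many angles. By Propositions~\ref{prop:generic} and \ref{prop:small},
there is thus a single $r$ such that all motions of type at most two are
$r$-lossless. Fix an integer $\rho\ge\max\{\rho_0,2r+2\}$ and set
$w=\rho+2$.

A \emph{window} is a set $Q(p,\rho)\cap\Z^2$ contained in $\Omega$, with
$p\in\Z^2$. An \emph{explanation} of $y\in\R^\Omega$ by $u'$ on a window
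is an array $x'$ with values in $\{0,\dots,L\}$ such that
$y_p=B_{x'}(u'(p))$ throughout the window. We say that $u'$
\emph{explains} $y$ if it has an explanation on every window. The decoder
proceeds as follows.
\begin{enumerate}
\item Look for a motion $u'$ of type at most two, with
$\|t'\|_\infty\le1/2$, that explains $y$. If there is one, choose one of
least type. For each $q\in\Omega$, choose a window whose center $p$
satisfies $\|u'(p)-q\|_\infty\le1$, and output the value at $q$ of an
explanation on that window.
\item Otherwise, choose a candidate $\sigma'$ with the fewest coordinates
equal to $\pm1/2$, and output $T_{\sigma'}^{-1}y$.
\end{enumerate}
Values left undefined are set to zero. Let $\G_N$ consist of the images
$x$ with the following two properties.
\begin{enumerate}
\item[(G1)] For every admissible $u$, no rival $u'$ with
$\|t'\|_\infty\le1/2$ explains $T_ux$.
\item[(G2)] For every $\|t\|_\infty\le N/4$ and every candidate $\sigma'$
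for $T_tx$, the pair $(t,\sigma')$ is compatible.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $N$ is large in terms of $b$, taking $\G_N$ empty for
the remaining $N$.

\emph{(i) Recovery.}
Let $x\in\G_N$ and $y=T_ux$. Suppose first that $u$ has type at most two.
For every $k\in\Z^2$, the motion $(\theta,t-k)$ has the same type and
explains $y$ by the array $x(\cdot+k)$. Step~1 therefore finds a motion
$u'$ whose type is at most that of $u$. By (G1), $u'=(\theta,t-k)$ for
some $k\in\Z^2$ with $\|t-k\|_\infty\le1/2$.

Let $q\in W_\theta$. The lattice point nearest to $u'^{-1}(q)$ is the
center of a window, so a window as in Step~1 exists. Since
$\rho\ge2r+2$, any such window contains the indices of all samples of
$u'$ in $Q(q,r)$. The chosen explanation thus differs from $x(\cdot+k)$
by an array null on $Q(q,r)$. Its value at $q$ is
$x(q+k)=(T_kx)_q$.

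If $u$ has type~3, every motion of type at most two is a rival. By (G1)
the decoder reaches Step~2. By (G2) and Lemma~\ref{lem:tie}, it selects
$\sigma$ and outputs $T_kx$. In both cases $k=0$ when
$\|t\|_\infty<1/2$.

\emph{(ii) Probability.}
Fix an admissible $u$ and a rival $u'$. Choose $J\ge c_1N$ windows within
Euclidean distance $N/8$ of $o$ and at mutual sup-distance at least
three, where $c_1>0$ depends only on $b$. Choose a witness for each
window. A witness has positive weight at some sample of its window,
since otherwise $z=0$ solves \eqref{eq:witness}. It is therefore an
interior pixel of $\Omega$ and has no effect on the other windows.

Condition on all bits except the last bits of the witnesses. If both
values of one such bit allowed an explanation on its window, the
difference of the two explanations would solve \eqref{eq:witness}. Hence
at most one assignment of the $J$ bits allows $u'$ to explain $T_ux$.
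This event has probability at most $(1-\eta)^J$.

Now fix a pair $(t,\sigma')$ that is not row-compatible. Choose pixels
$(i,j)$ in the source row $j$ defined above, with $|i-N/2|\le N/8$ and
spacing $2b+5$. Consider the $2b+3$ outputs in row $j^*$ centered at
$i-\lfloor t_1\rfloor$. Among the chosen pixels, only $(i,j)$ affects
them. Increasing it by one changes them by the right side in
Lemma~\ref{lem:oned}, with $\alpha=\{t_1\}$. Apply that lemma with
$\alpha'=\{\sigma_1'\}$. For at most one value of the last bit can these
outputs interpolate, at phase $\alpha'$, a row with values in
$\{0,\dots,L\}$. After decreasing $c_1$, the probability that $\sigma'$ is
a candidate is at most $(1-\eta)^{c_1N}$. Columns are treated in the same
way.

It remains to make these bounds uniform. As a set of images, each event
just considered is determined by the signs of
\begin{equation}
u(p)_i-n,\qquad u'(p)_i-n,\qquad F(u(p)-q)-F'(u'(p)-q'),
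\label{eq:signs}
\end{equation}
where $u'=(0,\sigma')$ in the translation case. Here $p\in\Omega$,
$i\in\{1,2\}$, $F,F'\in\F_L$, and $n$ and the coordinates of $q,q'$ are
integers of absolute value at most $2N$. Indeed, these signs specify the
cell of every sample and which corner values give equal outputs.

There are $N^{O(1)}$ polynomials in \eqref{eq:signs}, of bounded degree
in the eight variables
$(\cos\theta,\sin\theta,t,\cos\theta',\sin\theta',t')$. By (F2) there are
only $N^{O(1)}$ distinct events. Hence
\[
\Pr(x\notin\G_N)\le N^{O(1)}(1-\eta)^{c_1N}\le Ce^{-cN}.
\]

\emph{(iii) Computation.}
Given $y$, use (F2) to list the sign vectors of the polynomials
$u'(p)_i-n$ and $F'(u'(p)-q')-y_p$. Include the polynomials that specify
the circle $\cos^2\theta'+\sin^2\theta'=1$, the parameter ranges, the
angles in $E$, and the conditions $t_i'\in\frac12\Z$.

A sign vector determines which corner values reproduce each output. The
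explanations on a window are then found by a search whose size depends
only on $b$. Candidates are tested and inverted by back-substitution,
trying the $L+1$ values at each pixel. This evaluates $\D$ in $N^{O(1)}$
operations.

To test (G1) and (G2), perform the same searches for each sign vector of
\eqref{eq:signs}. Include the auxiliary polynomials for both motions and
those specifying $u\sim u'$. These also determine rivalry and
compatibility.
\end{proof}

\begin{remark}[Color images]
It is enough that one channel belong to $\G_N$. That channel identifies
$u'$ or $\sigma'$. The recovery step for a known motion applies to
arbitrary images, and hence to the other channels.
\end{remark}

\subsection{Decision consequences}

Let $\Theta\ni0$ be a set of admissible angles and $0\le\tau\le N/4$ an
integer. Let $f$ be any classifier that reads only pixels in
$\bigcap_{\theta\in\Theta}W_\theta$, and put $f^\sharp=f\circ\D$.

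\begin{corollary}[Joint decisions from whole-pixel shifts]
\label{cor:decisions}
For every $x\in\G_N$,
\begin{equation}
\{f^\sharp(T_{(\theta,t)}x):\theta\in\Theta,\ \|t\|_\infty\le\tau\}
=\{f(T_kx):k\in\Z^2,\ \|k\|_\infty\le\tau\}.
\label{eq:decisions}
\end{equation}
Moreover, $f^\sharp(T_{(\theta,t)}x)=f(x)$ whenever $\theta\in\Theta$ and
$\|t\|_\infty<1/2$. On $\eta$-noisy labeled images, the robust accuracy of
$f^\sharp$ against the latter motions is within $Ce^{-cN}$ of the clean
accuracy of $f$.
\end{corollary}

\begin{proof}
In \eqref{eq:main} we have $\|k\|_\infty<\tau+1$, which gives one
inclusion. For $\theta=0$ and $t\in\Z^2$, necessarily $k=t$, which gives
the other. The remaining assertions follow from the case $k=0$ and
Theorem~\ref{thm:main}(ii).
\end{proof}

For an image that passes the test for $\G_N$, robustness of $f^\sharp$
over the three-parameter set is therefore decided by $(2\tau+1)^2$
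evaluations of $f$. This certificate is deterministic, and its validity
does not depend on the noise model. Identity \eqref{eq:decisions} also
holds for logits and margins, so it gives the exact worst-case margin.
No classifier agreeing with $f$ on the whole-pixel shifts of $x$ can have
a smaller set of decisions.

\section{Finite precision}

The decoder $\D$ tests exact equalities. The separation of decisions that
it establishes persists when only $O(\log N)$ output bits are available.

\begin{corollary}[Polynomial tolerance]
\label{cor:precision}
Suppose also that $\Theta$ is a fixed finite union of closed intervals
whose endpoints have rational sines. There is $A$, depending only on $b$
and $\Theta$, such that for $N\ge2$ some classifier $f^\flat$ has the
following property. If $x\in\G_N$ and $f(T_kx)=f(x)$ for all $k\in\Z^2$
with $\|k\|_\infty\le\tau$, then $f^\flat(y)=f(x)$ whenever
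\[
\|y-T_{(\theta,t)}x\|_\infty\le N^{-A},\qquad
\theta\in\Theta,\quad\|t\|_\infty\le\tau.
\]
\end{corollary}

\begin{proof}
Take two such images $x,x'$ with $f(x)\ne f(x')$. Their sets of
transformed images are compact, and disjoint by
Corollary~\ref{cor:decisions}. Let $e^*>0$ be their sup-norm distance.
The half-line $[e^*,\infty)$ is defined by
\[
\exists\,u,u':\quad\|T_ux-T_{u'}x'\|_\infty\le e,
\]
with $u,u'$ in the stated range. This formula has eight quantified
variables and polynomials of bounded degree, with integer coefficients of
$O(\log N)$ bits after clearing denominators.

By (F3), $e^*$ is a root of a nonzero integer polynomial with
coefficients bounded by $N^{O(1)}$. Cauchy's root bound gives
$e^*>2N^{-A}$ for a suitable $A$. Let $f^\flat(y)$ be the label $f(x)$ of
an image $x$ as in the statement whose transformed images come nearest
to $y$.
\end{proof}

We make no efficiency claim for $f^\flat$. For small motions the
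tolerance is independent of $N$, all constants are explicit, and there
are no exceptional parameters. For an affine vector field $v$, write
\[
(S_vx)_p=B_x(p+v(p)),\qquad \|v\|=\max_{p\in\Omega}\|v(p)\|_\infty .
\]

\begin{theorem}[Stable recovery from small affine motions]
\label{thm:subpixel}
Let $\varepsilon=2^{-b-10}$. There is a decoder with the following
property. For an $\eta$-noisy image $x$, with probability at least
\[
1-2^{24b+144}(1-\eta)^{\lfloor N/10\rfloor^2},
\]
it returns $x$ on every input $y$ that satisfies
$\|y-S_vx\|_\infty\le\varepsilon$ for some affine $v$ with
$\|v\|\le0.18$.
\end{theorem}

\begin{proof}
Put $n=\lfloor N/10\rfloor$. The bound is vacuous unless $n\ge3$. For
$\|v\|\le0.18$, the matrix $S_v$ is stochastic with diagonal entries at
least $0.82^2$. Hence $\|S_v-I\|_\infty\le0.6552$ and
$\|S_v^{-1}\|_\infty<2.91$. Corresponding entries of two such matrices
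differ by at most $0.33$. For every image,
$\|S_vx-S_{v'}x\|_\infty\le2L\|v-v'\|$.

\emph{The decoder.}
An affine field is determined by its values at three corners of
$\Omega$. Divide their range $[-0.18,0.18]^6$ into cubes of side
$2^{-2b-11}/3$, and select an allowed field from each cube containing
one. This gives a net of at most $2^{12b+72}$ fields. Every allowed $v$
has a net field $v^0$ with $2L\|v-v^0\|\le\varepsilon$.

The decoder returns any image $x'$ with
$\|y-S_{v'}x'\|_\infty\le2\varepsilon$ for some net field $v'$. For each
$v'$, only the rounding of $S_{v'}^{-1}y$ needs to be tested. The pair
$(v^0,x)$ qualifies, and every qualifying pair satisfies
\begin{equation}
\|S_{v^0}x-S_{v'}x'\|_\infty\le4\varepsilon.
\label{eq:near}
\end{equation}
Put $\Delta=\|v^0-v'\|$. If $\Delta\le1/(8L)$, then
$\|x-x'\|_\infty\le2.91(1/4+4\varepsilon)<1$, so $x'=x$. It suffices to
show that, for each net pair with $\Delta>1/(8L)$, inequality
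\eqref{eq:near} has a solution $x'$ with probability at most
$(1-\eta)^{n^2}$.

\emph{Choice of pixels.}
Let $g$ be a component of $v^0-v'$ whose absolute value attains $\Delta$.
For $0\le i,j<n$, consider the square with corners
$(1+5i,1+5j)+5n\{0,1\}^2$. Its fourfold dilation about its center
contains $\Omega$. Since $g$ is affine, one of its corners $p$ has
$|g(p)|\ge\Delta/4$.

At an interior index $p$, we have $v(p)=\sum_q(S_v)_{pq}(q-p)$, with at
most two nonzero terms in each component. Some $q\in Q(p,1)$ therefore
satisfies
\begin{equation}
|(S_{v^0}-S_{v'})_{pq}|\ge\Delta/16>8\varepsilon.
\label{eq:entry}
\end{equation}
This selects $n^2$ pixels $q$ at mutual sup-distance at least three. Each
row of $S_{v^0}-S_{v'}$ involves at most one of them.

\emph{Uniqueness of their last bits.}
Condition on all bits except the last bits of the selected pixels.
Suppose two assignments allow \eqref{eq:near}. Let $e$ be the difference
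of the two clean images and $z$ the difference of the corresponding
images $x'$. Then $\|S_{v^0}e-S_{v'}z\|_\infty\le8\varepsilon$, so
\[
\|z-e\|_\infty\le2.91(0.33+8\varepsilon)<1.
\]
Thus $z=e$ and $\|(S_{v^0}-S_{v'})e\|_\infty\le8\varepsilon$. By
\eqref{eq:entry}, $e=0$. At most one assignment is possible, and a union
bound over net pairs completes the proof.
\end{proof}

For $224\times224$ images with $b=8$ and $\eta=1/2$, the failure
probability is at most $2^{-148}$. The displacement range contains the
rotation--translation boxes used at scale $0.10$ in \cite{bounja2026}.
Since the whole image is recovered, the resulting invariance applies to
every classifier. The order of the tolerance cannot be improved, even if
only the label is required.

\begin{proposition}[Necessary precision]
\label{prop:precision}
For $b\ge4$ and $N\ge3$, there is a $\frac12$-noisy two-class problem with
optimal clean accuracy one on which no classifier has robust accuracy
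above $1/2$ against translations of at most $0.18$ pixel followed by
errors of at most $2^{2-b}$. The same holds if the errors are replaced by
rounding to integers.
\end{proposition}

\begin{proof}
Let $\xi$ have independent fair bits, put $H=L-1$, and fix an interior
column. Let $x^0$ equal $\xi$ up to and including that column, and
$H+\xi$ to its right. Obtain $x^1$ by adding $2$ to $x^0$ on that column.
Draw the label $\ell\in\{0,1\}$ uniformly and present $x^\ell$. Since $H$
is even, this image is $\frac12$-noisy, and the column reveals the label.

For $t=(2/H,0)$,
\[
(T_tx^0)_{ij}=x^0_{ij}+\frac2H\,(x^0_{i+1,j}-x^0_{ij})
=x^1_{ij}+\frac2H\,(\xi_{i+1,j}-\xi_{ij}).
\]
We have $2/H\le\min\{1/7,2^{2-b}\}$. Either attack therefore turns $x^0$
into $x^1$. For each $\xi$, a classifier is robustly correct on at most
one of the two images.
\end{proof}

\section{Discussion}

\resultlead{Information retained by the sampler}
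Bilinear resampling blurs an image, but for a fixed finite set of gray
levels it can lose information locally at only finitely many angles.
Noise in the last bit then suffices to identify an unknown motion up to
whole pixels. By Propositions~\ref{prop:small} and \ref{prop:lossy}, for
large $b$ the smallest positive lossy angle lies between orders $1/b$ and
$\sqrt{(\log b)/b}$. We do not know its true order, or whether the
padding can resolve every exceptional angle as it resolves translations.

\resultlead{Consequences for decisions}
For an unmodified network, individual responses need not determine the
joint response \cite{bounja2026}. After decoding, whole-pixel
translations determine it exactly at all admissible motions and for
every classifier reading the recovered window. For noisy quantized data
and unrounded outputs, admissible rotations and fractional shifts thus
force asymptotically no further loss of accuracy. The output format is
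an essential part of this threat model. For small affine motions,
$2b+O(1)$ output bits suffice for exact invariance, whereas a constant
number of bits fewer can reduce robust accuracy to chance.

\resultlead{Scope}
The guarantees concern the decoded classifier and a single bilinear
resampling. They do not certify the original network, and do not cover
physical camera motion, repeated resampling or requantized outputs. We
have not enumerated $E_b$. The explicit interval without exceptions is
about $\pm0.07^\circ$ for $b=8$, so we obtain no certificate for a full
range such as $\pm30^\circ$. The constants in Theorem~\ref{thm:main} are
too large for current image sizes. Theorem~\ref{thm:subpixel} applies at
such sizes, but its exhaustive search is impractical. Both probability
bounds require noisy last bits, which large saturated regions lack.

\end{document}
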